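# The Asymptotic Size of Ridge Alpha Tests with a Data-Selected Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ridge-regularized alpha tests can over-reject in simulations when the penalty is chosen by leave-one-out (LOO) estimation of power. We ask whether this distortion survives in large samples, and how large it can be under any tuning rule. We assume proportionally many assets and observations, a fixed number of bounded factors, a bounded and convergent residual spectrum, and i.i.d. innovations with four moments. On a fixed grid, the normalized LOO score is asymptotically the test statistic plus a drift governed by the factors' Sharpe ratio. If that ratio is of smaller order than $T^{-1/4}$ with $T$ observations, no rule on the grid has larger limiting size than LOO. If it is of larger order and the drift has a unique maximizer, the limiting size is nominal, but the selected ridge ignores local pricing errors. For arbitrary rules confined to $[\lambda_-,\lambda_+]$, we prove that the limiting ridge path has length at most $3^{-1/2}\operatorname{arcosh}\sqrt{\lambda_+/\lambda_-}$, whatever the spectrum and aspect ratio. The bound is sharp to within an additive $0.41$. It gives critical values that require no estimation, and the exact worst-case limiting size as the range widens.

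## 1 Introduction

A linear factor model prices a set of assets when all their alphas vanish. The test of Gibbons et al. (1989) checks this restriction by inverting the residual sample covariance, which is impossible when assets outnumber observations. Ridge regularization removes the obstacle. It was applied to Hotelling's statistic by Chen et al. (2011), extended to general linear hypotheses by Li et al. (2020a), and brought to alpha testing by Chernov et al. (2025).

The best ridge depends on the unknown direction of the pricing errors. One response is to specify a prior for that direction. Li et al. (2020b) show that a ridge chosen from a prior and the sample spectrum retains its normal calibration, and Robinson and Latimer (2025) optimize nonlinear shrinkage for a given prior. A second response is to combine several ridges. Li et al. (2020b) obtain a Gaussian process limit in the ridge parameter and calibrate a maximum by simulating from an estimated covariance. Zhao et al. (2026) and Zhao and Zhuang (2026) use Cauchy combinations over fixed grids.

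A third response is to estimate the power criterion from the returns being tested. Chernov et al. (2025) do this by a leave-one-out construction. Zhao and Zhuang (2026) find that the resulting test rejects a true null 9–11% of the time at the 5% level in three of four designs, which motivates their combination test. To our knowledge, neither the limiting law of the LOO test nor the worst-case cost of ridge selection over covariance spectra has been derived.

We address both problems under the sampling assumptions of Zhao and Zhuang (2026). For LOO on a fixed grid, the outcome depends on the factor means. When they are small, the rule picks the largest statistic. When they stay away from zero, it picks the ridge that would be optimal if the covariance of alpha were proportional to the residual covariance. If that grid point is unique, the distortion disappears, and so does all adaptation to local alternatives.

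For a general rule, the distortion is controlled by the length of the curve traced by the limiting statistics. We show that the largest possible length is $\log(\lambda_+/\lambda_-)/\sqrt{12}$ plus at most $0.41$, and that Zipf-type spectra approach the leading term. One consequence is that the critical value $2.19$ has asymptotic level at most 5% for every data-driven ridge in a prespecified range of three orders of magnitude. We also show that, for a given spectrum, enlarging the grid can drive the limiting size to one exactly when $N/T\to1$.

Section 2 sets out the model and the selection rule. Section 3 states the results, Section 4 discusses their numerical implications, and Section 5 concludes. The appendices contain the proofs.

*Notation.* There are $T$ dates, $N$ assets and $p$ factors. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the maximum norm and $\|\cdot\|_F$ for the Frobenius norm. The level is $\eta\in(0,1/2)$, $\Phi$ is the standard normal distribution function, and $z_{1-\eta}=\Phi^{-1}(1-\eta)$. Primes denote derivatives in $\lambda$. Constants $C$ do not depend on $N$ or $T$.

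## 2 From a fixed ridge to a selected ridge

### 2.1 The model and the ridge statistic

Consider
$$
\boldsymbol y_t=\boldsymbol\alpha+\mathbf B\boldsymbol f_t+\boldsymbol\varepsilon_t,\qquad
\boldsymbol\varepsilon_t=\boldsymbol\Sigma^{1/2}\boldsymbol u_t,\qquad H_0:\boldsymbol\alpha=\boldsymbol0,
$$
with the factors treated as fixed. Let $\mathbf F$ have rows $\boldsymbol f_t^\top$. Put $\mathbf X=(\boldsymbol1,\mathbf F)$, $\mathbf F_c=\mathbf F-\boldsymbol1\bar{\boldsymbol f}^\top$ and $\mathbf V=T^{-1}\mathbf F_c^\top\mathbf F_c$. Let $\widehat{\boldsymbol\alpha},\widehat{\mathbf B}$ be the least-squares estimates and $\widehat{\boldsymbol a}_t=\boldsymbol y_t-\widehat{\mathbf B}\boldsymbol f_t$. Define
$$
\mathbf S=\frac1T\sum_t(\widehat{\boldsymbol a}_t-\widehat{\boldsymbol\alpha})(\widehat{\boldsymbol a}_t-\widehat{\boldsymbol\alpha})^\top,\qquad
d_T=1+\bar{\boldsymbol f}^\top\mathbf V^{-1}\bar{\boldsymbol f},\qquad
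\widehat s=\frac1{NT}\sum_t\|\widehat{\boldsymbol a}_t\|^2 .
$$
For traded factors, $d_T-1$ is their squared maximal sample Sharpe ratio. For $\lambda>0$, set
$$
\widehat b(\lambda)=1-T^{-1}\operatorname{tr}\{\mathbf S(\mathbf S+\lambda\mathbf I)^{-1}\},\qquad
\widehat\xi=\widehat b^{-1}-1,\qquad
\widehat\Delta=2(\lambda\widehat\xi)'/\widehat b^{2},
$$
$$
W_T(\lambda)=\frac{\widehat{\boldsymbol\alpha}^\top(\mathbf S+\lambda\mathbf I)^{-1}\widehat{\boldsymbol\alpha}}{d_T},\qquad
Z_T(\lambda)=\frac{\sqrt T\{W_T(\lambda)-\widehat\xi(\lambda)\}}{\widehat\Delta(\lambda)^{1/2}} .
$$
Ridges are specified as multiples $a\widehat s$ of the estimated scale.

### 2.2 Regularity conditions

Let $H_N$ be the empirical spectral distribution of $\boldsymbol\Sigma$, and let $W_1$ be the Wasserstein distance.

**Assumption 1 (Sampling and design).** The coordinates $u_{it}$ are i.i.d. with mean zero, variance one and finite fourth moment. In addition:

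1. $\sqrt T\,|N/T-c|\to0$ for some $c\in(0,\infty)$.
2. $\|\boldsymbol\Sigma\|\le C$ and $\sqrt N\,W_1(H_N,H)\to0$, where $H$ has compact support in $(0,\infty)$.
3. $p$ is fixed, $\sup_{T,t}\|\boldsymbol f_t\|<\infty$, and $T^{-1}\mathbf X^\top\mathbf X$ has a positive definite limit.

**Assumption 2 (Local alternatives).** We have $\boldsymbol\alpha=T^{-1/4}N^{-1/2}\boldsymbol\Omega^{1/2}\boldsymbol\gamma$, where $\boldsymbol\Omega\succeq0$ is deterministic. The vector $\boldsymbol\gamma$ is independent of the innovations and has i.i.d. standardized entries with finite fourth moment. For each $y>0$, both $\sqrt T\boldsymbol\alpha^\top(\boldsymbol\Sigma+y\mathbf I)^{-1}\boldsymbol\alpha$ and $N^{-1}\operatorname{tr}\{\boldsymbol\Omega(\boldsymbol\Sigma+y\mathbf I)^{-1}\}$ converge in probability to a finite constant $m_\Omega(y)$.

The null is the case $\boldsymbol\Omega=\mathbf 0$. Write $d=\lim d_T$ and $\mu_1=\int\tau\,dH$.

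### 2.3 Known fixed-ridge results

Let $b_\lambda\in(0,1)$ and the effective ridge $y_\lambda=\lambda/b_\lambda$ solve
$$
b_\lambda+c\int\frac{\tau}{y_\lambda+\tau}\,dH(\tau)=1.\tag{1}
$$
Define
$$
\xi_\lambda=b_\lambda^{-1}-1,\quad
\Delta_\lambda=\frac{2(\lambda\xi_\lambda)'}{b_\lambda^2},\quad
\delta_\Omega(\lambda)=\frac{m_\Omega(y_\lambda)}{d\,b_\lambda\sqrt{\Delta_\lambda}},\quad
v_\lambda(\tau)=\frac{\sqrt c\,\tau}{y_\lambda+\tau}.
$$
With inner products and norms of the $v_\lambda$ taken in $L^2(H)$, the cross-ridge covariance has two forms,
$$
K(\lambda,\mu)=\frac2{b_\lambda b_\mu}\,\frac{\mu\xi_\mu-\lambda\xi_\lambda}{\mu-\lambda}
=\frac2{b_\lambda b_\mu}\,\frac{\langle v_\lambda,v_\mu\rangle}{1-\langle v_\lambda,v_\mu\rangle},\tag{2}
$$
with $K(\lambda,\lambda)=\Delta_\lambda$. Let $\Gamma(\lambda,\mu)$ be the corresponding correlation. For a fixed grid $0<a_1<\dots<a_J$, put $\lambda_j=a_j\mu_1$. Let $\boldsymbol G$ be Gaussian with means $\delta_\Omega(\lambda_j)$ and covariance $\boldsymbol\Gamma=(\Gamma(\lambda_i,\lambda_j))$.

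**Proposition 2.1 (Zhao and Zhuang, 2026).** *Under Assumptions 1–2:*

(a) *$b_\lambda$ is smooth, $y_\lambda$ is strictly increasing, $\|v_\lambda\|<1$, and (2) holds. The matrix $\boldsymbol\Gamma$ is positive definite with positive entries.*

(b) *$(Z_T(\lambda_j))_{j\le J}\xrightarrow d\boldsymbol G$, and $Z_T(a_j\widehat s)-Z_T(\lambda_j)=o_p(1)$.*

(c) *For fixed $\lambda$, the errors $\widehat\xi(\lambda)-\xi_\lambda$, $\widehat\Delta(\lambda)-\Delta_\lambda$ and $\widehat s-\mu_1$ are $o_p(T^{-1/2})$. Also $\|\boldsymbol\alpha\|=o_p(1)$.*

(d) *On each compact subset of $(0,\infty)$, the functions $\widehat\xi$, $\widehat\Delta$, $1/\widehat\Delta$ and their first derivatives are bounded by a constant with probability tending to one.*

These statements are in their Theorems 3.1–3.2, Corollary 3.3, Lemmas A.3–A.5 and B.4, and the accompanying proofs. They rest on Li et al. (2020a).

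### 2.4 The leave-one-out rule

We use the closed form of the rule of Chernov et al. (2025) recorded in Zhao and Zhuang (2026, Section 2.4). Let $\widehat{\mathbf A}=(\widehat{\boldsymbol a}_1,\dots,\widehat{\boldsymbol a}_T)$, $\mathbf A=T^{-1}\widehat{\mathbf A}^\top\widehat{\mathbf A}$ and $\mathbf P=(\lambda\mathbf I+\mathbf A)^{-1}\mathbf A$. The signal estimate and the score are
$$
\widetilde H(\lambda)=\frac{1}{1-T^{-1}\boldsymbol1^\top\mathbf P\boldsymbol1}\sum_{t=1}^T\frac{(\mathbf P\boldsymbol1)_t-P_{tt}}{1-P_{tt}},\qquad
\widehat\Pi(\lambda)=\frac{\widetilde H(\lambda)}{\widehat\Delta(\lambda)^{1/2}} .
$$
The LOO test chooses $\hat\jmath\in\arg\max_j\widehat\Pi(a_j\widehat s)$ and rejects when $Z_T(a_{\hat\jmath}\widehat s)>z_{1-\eta}$.

## 3 Asymptotic theory and size after selection

### 3.1 The limit of the leave-one-out test

Put
$$
\kappa_T=\sqrt T\,(1-d_T^{-1}),\qquad g(\lambda)=\xi_\lambda/\sqrt{\Delta_\lambda}.
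$$

**Theorem 3.1 (Expansion of the score).** *Under Assumptions 1–2, for each fixed $a>0$,*
$$
\frac{\widehat\Pi(a\widehat s)}{d_T\sqrt T}=Z_T(a\widehat s)+\kappa_T\,g(a\mu_1)+o_p(1).\tag{3}
$$

The drift has a simple origin. The estimation error of $\widehat{\boldsymbol\alpha}$ has covariance $d_T\boldsymbol\Sigma/T$. Leaving out one date, with the loadings held fixed, corrects only for $\boldsymbol\Sigma/T$, and the excess is read as signal. Indeed, (1) shows that $g=cd\,\delta_\Omega$ for $\boldsymbol\Omega=\boldsymbol\Sigma$.

For $\kappa<\infty$, let $j_\kappa$ maximize $G_j+\kappa g(\lambda_j)$. Let $\mathcal J=\arg\max_jg(\lambda_j)$, and let $j_\infty$ maximize $G_j$ over $\mathcal J$.

**Theorem 3.2 (Limit law and size).** *Let Assumptions 1–2 hold, let the grid be fixed with $J\ge2$, and let $\kappa_T\to\kappa\in[0,\infty]$. Then*
$$
\bigl(\hat\jmath,\;Z_T(a_{\hat\jmath}\widehat s)\bigr)\xrightarrow d(j_\kappa,G_{j_\kappa}).
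$$
*The limiting size $\eta_\kappa$ is nonincreasing in $\kappa$, and:*

(i) *$\eta_0=\mathbb P_0(\max_jG_j>z_{1-\eta})$, the largest limiting size of any rule selecting from the grid;*

(ii) *$\eta_\kappa>\eta$ for every finite $\kappa$;*

(iii) *$\eta_\infty=\eta$ if and only if $\mathcal J$ is a singleton.*

The transition therefore occurs at factor Sharpe ratios of order $T^{-1/4}$.

**Corollary 3.3 (Validity without adaptation).** *In Theorem 3.2, suppose that $d>1$ and $\mathcal J=\{j^\circ\}$. Then $\mathbb P(\hat\jmath=j^\circ)\to1$ under the null and under every alternative in Assumption 2. The limiting power is $1-\Phi\{z_{1-\eta}-\delta_\Omega(\lambda_{j^\circ})\}$. Moreover, for every $c$, every grid and every $\epsilon>0$, there are $H$ and $\boldsymbol\Omega$ for which $\mathcal J$ is a singleton and*
$$
\frac{\delta_\Omega(\lambda_{j^\circ})}{\max_j\delta_\Omega(\lambda_j)}<\frac{a_1}{a_J}+\epsilon .
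$$

By (3), removing the drift would turn LOO into the maximum test. That test needs a larger critical value, which we now supply.

### 3.2 The length of the ridge path

Under the null, the limiting statistics form a curve of unit-variance Gaussian variables. Its speed $\sigma\ge0$ and length $L$ are defined by
$$
\Gamma(\lambda,\lambda+\epsilon)=1-\tfrac12\sigma(\lambda)^2\epsilon^2+O(\epsilon^3),\qquad
L(\lambda_-,\lambda_+)=\int_{\lambda_-}^{\lambda_+}\sigma(\lambda)\,d\lambda .
$$
Fix $0<a_-<a_+$, and put
$$
\ell=\log(a_+/a_-),\qquad \Lambda(\ell)=3^{-1/2}\operatorname{arcosh}(e^{\ell/2}).
$$

**Theorem 3.4 (Maximal length).** *For every $c>0$, with the supremum over all $H$ compactly supported in $(0,\infty)$,*
$$
\frac{\ell}{\sqrt{12}}\le\sup_HL(a_-\mu_1,a_+\mu_1)\le\Lambda(\ell)\le\frac{\ell+\log4}{\sqrt{12}} .\tag{4}
$$

The outer terms differ by less than $0.41$ for every range. The lower bound comes from spectra whose upper part has density proportional to $\tau^{-2}$, the continuous form of Zipf's law $\tau_k\propto1/k$.

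### 3.3 Size under an arbitrary selection rule

Define the worst-case limiting size at critical value $z$ by
$$
\mathsf S(z)=\sup\ \limsup_{T\to\infty}\ \mathbb P_0\{Z_T(\widehat a\,\widehat s)>z\}.
$$
The supremum is over all models satisfying Assumption 1 with the given $c$, and all data-dependent choices $\widehat a\in[a_-,a_+]$. No grid is imposed.

**Theorem 3.5 (Worst-case size).** *For every $c>0$ and $z>0$,*
$$
\mathsf S(z)\le1-\Phi(z)+\frac{\Lambda(\ell)}{2\pi}e^{-z^2/2}.\tag{5}
$$
*If $\ell,z\to\infty$ with $\ell e^{-z^2/2}/(4\sqrt3\,\pi)\to x\in(0,\infty)$, then*
$$
\mathsf S(z)\longrightarrow1-e^{-x}.\tag{6}
$$
*The limit (6) is unchanged if the supremum is restricted to LOO on fixed grids with $\kappa=0$.*

Thus the smallest critical value that protects every rule satisfies
$$
z^2=2\log\frac{\ell}{4\sqrt3\,\pi\,|\log(1-\eta)|}+o(1)\qquad(\ell\to\infty).
$$
The limits are sequential: $T\to\infty$ is taken first, for each model. At a fixed range, (5) is an upper bound, and we do not determine $\mathsf S(z)$ exactly.

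### 3.4 The role of the aspect ratio

Now fix $H$ and remove the restriction on the range. Let $\pi_{c,H}(z)$ be the supremum of $\mathbb P_0(\max_jG_j>z)$ over all finite grids. Let $U$ be the centered stationary Gaussian process with covariance $\operatorname{sech}(s-t)$. Put $r^*(c)=\operatorname{artanh}\sqrt{\min(c,1/c)}$, so that $r^*(1)=\infty$.

**Theorem 3.6 (Unrestricted grids).** *For $z>0$ and every $H$ compactly supported in $(0,\infty)$,*
$$
\pi_{c,H}(z)\ge\mathbb P\Bigl\{\sup_{0<s<r^*(c)}U(s)>z\Bigr\},\tag{7}
$$
*with equality when $H$ is a point mass. Moreover, $\pi_{c,H}(z)=1$ if and only if $c=1$. When $c=1$, the supremum of $\eta_\kappa$ over grids is one for every finite $\kappa$.*

Isotropic residuals therefore give the smallest distortion from unrestricted maximization, at every critical value $z>0$.

## 4 Numerical implications

Table 1 evaluates (4) and (5) for the multiplier ranges of Zhao and Zhuang (2026) and Chernov et al. (2025), in that order.

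**Table 1.** Bounds at $\eta=0.05$. The last two columns are rounded upward.

| Range of $a$ | $\ell/\sqrt{12}$ | $\Lambda(\ell)$ | Size bound at $z_{0.95}$ | Valid critical value |
|---|---|---|---|---|
| $[0.1,100]$ | 1.99 | 2.39 | 14.9% | 2.19 |
| $[10^{-5},100]$ | 4.65 | 5.05 | 25.8% | 2.43 |

These critical values cover the entire intervals. They are nevertheless below the Bonferroni values $2.33$ and $2.50$ for the five- and eight-point grids of those papers.

We report no new simulations, and the following comparison is informal. The designs of Zhao and Zhuang (2026) have factor Sharpe ratio $0.5$, so $\kappa_T$ is about $2.0$ at $T=100$ and $2.8$ at $T=200$. Their LOO sizes of 9.30%, 10.70% and 9.00% are consistent with the finite-$\kappa$ regime. A monthly Sharpe ratio of $0.15$ observed for fifty years gives only $\kappa_T\approx0.54$.

Their remaining design, $(T,N)=(100,500)$, has LOO size 5.75%, the same as the fixed multiplier $a=0.1$. There $b_\lambda\approx0.024$, which is comparable to the average factor leverage $p/T$. The remainder in (3) may then be large enough to determine the selection. We have not proved this explanation.

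## 5 Conclusion

Under the maintained assumptions, LOO selection on a fixed grid lies between two extremes. With small factor means it is an uncorrected maximum test. With large factor means and a unique drift maximizer, it is a valid fixed-ridge test whose ridge does not depend on alpha. Over a prespecified range, the cost of any selection rule has a bound that involves only that range, and its leading constant is exact for wide ranges. The exact worst case at a fixed range, and penalties that vanish with $T$, remain open.

## Appendix A Preliminaries for the selection limits

### A.1 Removing a block of dates

Let $\mathbf E=(\boldsymbol\varepsilon_1,\dots,\boldsymbol\varepsilon_T)$, $\mathbf A^0=T^{-1}\mathbf E^\top\mathbf E$ and $\mathbf R^0=\lambda(\lambda\mathbf I+\mathbf A^0)^{-1}$. Four moments give $\|\mathbf A^0\|=O_p(1)$ (Yin et al., 1988). For a $T\times T$ matrix $\mathbf R$, write $\bar R=T^{-1}\operatorname{tr}\mathbf R$ and $\boldsymbol D(\mathbf R)=(R_{tt}-\bar R)_{t\le T}$.

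Fix a deterministic $\boldsymbol x\in\mathbb R^T$ with $\|\boldsymbol x\|_\infty\le C$. For a set $B$ of $k$ dates, let $\mathbf E_B$ hold the corresponding columns, and define
$$
\mathbf Q_B=\Bigl(\lambda\mathbf I+\frac1T\sum_{s\notin B}\boldsymbol\varepsilon_s\boldsymbol\varepsilon_s^\top\Bigr)^{-1},\quad
\boldsymbol h_B=\frac1T\mathbf Q_B\sum_{s\notin B}x_s\boldsymbol\varepsilon_s,\quad
\omega_B=1+\frac{\operatorname{tr}(\mathbf Q_B\boldsymbol\Sigma)}T,
$$
$$
\boldsymbol\Xi=T^{-1}\mathbf E_B^\top\mathbf Q_B\mathbf E_B-(\omega_B-1)\mathbf I_k,\qquad
\boldsymbol\rho=\boldsymbol x_B-\mathbf E_B^\top\boldsymbol h_B .
$$
Since $\sqrt s/(s+\lambda)\le1/(2\sqrt\lambda)$, we have $\|\boldsymbol h_B\|\le C$. The matrix $\mathbf Q_B-\mathbf Q_\emptyset$ has rank at most $k$ and bounded norm. Let $\mathbb E_B$ denote expectation given the dates outside $B$. The usual moment formulas for linear and quadratic forms give
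$$
|\omega_B-\omega_\emptyset|\le Ck/T,\qquad \mathbb E_B\Xi_{st}^2\le C/T,\qquad\mathbb E_B\rho_t^4\le C.\tag{8}
$$
Here $C$ does not depend on $k$; constants that do are written $C_k$. Schur complementation gives
$$
\mathbf R^0_{BB}=(\omega_B\mathbf I+\boldsymbol\Xi)^{-1},\qquad(\mathbf R^0\boldsymbol x)_B=\mathbf R^0_{BB}\boldsymbol\rho.\tag{9}
$$
Both $\mathbf R^0_{BB}$ and $\omega_B^{-1}\mathbf I$ lie between $\mathbf 0$ and $\mathbf I$, and their difference is $-\omega_B^{-1}\mathbf R^0_{BB}\boldsymbol\Xi$. Hence
$$
\|\mathbf R^0_{BB}-\omega_B^{-1}\mathbf I\|\le\min(1,\|\boldsymbol\Xi\|),\qquad
\|\mathbf R^0_{BB}-\omega_B^{-1}\mathbf I+\omega_B^{-2}\boldsymbol\Xi\|\le\|\boldsymbol\Xi\|^{3/2}.\tag{10}
$$
We also use the Efron–Stein inequality: $\operatorname{Var}Y\le\sum_s\mathbb E|Y-Y_s|^2$ whenever $Y_s$ does not involve date $s$.

### A.2 Averaging the diagonal fluctuations

The next two lemmas give a weak form of fluctuation averaging (compare Erdős et al., 2013) that needs only four moments.

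**Lemma A.1 (The third-moment term).** *Let $\boldsymbol m_B$ be the diagonal of $\boldsymbol\Sigma^{1/2}\mathbf Q_B\boldsymbol\Sigma^{1/2}$. For fixed $k$, uniformly over $|B|\le k$,*
$$
\mathbb E|\boldsymbol m_B^\top\boldsymbol\Sigma^{1/2}\boldsymbol h_B|=o(\sqrt T).
$$

*Proof.* Deleting a further date $s$ changes the $i$th entry of $\boldsymbol m_B$ by at most $T^{-1}(\boldsymbol\Sigma^{1/2}\mathbf Q_{B\cup\{s\}}\boldsymbol\varepsilon_s)_i^2$. This has second moment at most $C/T^2$. Efron–Stein, summed over $i$, gives $\mathbb E\|\boldsymbol m_B-\mathbb E\boldsymbol m_B\|^2\le C$. Since $\|\mathbb E\boldsymbol m_B\|\le C\sqrt T$, it remains to show that $\mathbb E|\boldsymbol q^\top\boldsymbol h_B|\to0$ uniformly over deterministic unit vectors $\boldsymbol q$.

Partition the dates outside $B$ into at most $\lceil T/m\rceil$ sets $I$ of size at most $m$. The Woodbury identity gives
$$
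\mathbf Q_B\mathbf E_I=\mathbf Q_{B\cup I}\mathbf E_I\,(\mathbf I+T^{-1}\mathbf E_I^\top\mathbf Q_{B\cup I}\mathbf E_I)^{-1}.
$$
As in (8) and (10), the last factor is within $C_mT^{-1/2}$ of $\omega_{B\cup I}^{-1}\mathbf I$ in $L^2$. The variables $\boldsymbol q^\top\mathbf Q_{B\cup I}\boldsymbol\varepsilon_t$, $t\in I$, are conditionally independent and centered, with bounded variance. Thus
$$
\mathbb E|\boldsymbol q^\top\mathbf Q_B\mathbf E_I\boldsymbol x_I|\le C\sqrt m+C_mT^{-1/2}.
$$
Summing over $I$ gives $\limsup_T\mathbb E|\boldsymbol q^\top\boldsymbol h_B|\le C/\sqrt m$. Let $m\to\infty$. ∎

**Lemma A.2 (Diagonal averaging).** *The vector $\boldsymbol D^0=\boldsymbol D(\mathbf R^0)$ satisfies*
$$
\|\boldsymbol D^0\|=O_p(1),\qquad
\|\mathbf R^0\boldsymbol x\|_\infty+|\boldsymbol x^\top\boldsymbol D^0|+|\boldsymbol x^\top\mathbf R^0\boldsymbol D^0|=o_p(\sqrt T).
$$

*Proof.* Put $\widetilde D_t=R^0_{tt}-\omega_\emptyset^{-1}$. It suffices to prove the claims for $\widetilde{\boldsymbol D}$, because $\boldsymbol D^0-\widetilde{\boldsymbol D}=-T^{-1}(\boldsymbol1^\top\widetilde{\boldsymbol D})\boldsymbol1$ then has norm $o_p(1)$.

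With $k=1$, (8)–(10) give $\mathbb E\widetilde D_t^2\le C/T$ and $\mathbb E(\mathbf R^0\boldsymbol x)_t^4\le C$. Hence $\|\widetilde{\boldsymbol D}\|=O_p(1)$ and $\|\mathbf R^0\boldsymbol x\|_\infty=O_p(T^{1/4})$.

For $|B|\le k$ and $t\in B$, the same displays and Hölder's inequality give
$$
\mathbb E\bigl|\widetilde D_t(\mathbf R^0\boldsymbol x)_t+\omega_B^{-3}\Xi_{tt}\rho_t\bigr|
\le C_k\,\mathbb E\{(\|\boldsymbol\Xi\|^{3/2}+T^{-1})\|\boldsymbol\rho\|\}\le C_kT^{-3/4}.
$$
The variables $Y_t=\sqrt T\,\Xi_{tt}\rho_t$, $t\in B$, are conditionally independent. They satisfy
$$
\mathbb E_B|Y_t|^{4/3}\le(T\,\mathbb E_B\Xi_{tt}^2)^{2/3}(\mathbb E_B\rho_t^4)^{1/3}\le C,\qquad
\mathbb E_BY_t=-\frac{\mathbb Eu_{11}^3}{\sqrt T}\,\boldsymbol m_B^\top\boldsymbol\Sigma^{1/2}\boldsymbol h_B .
$$
For independent centered variables, the $4/3$ absolute moment of the sum is at most twice the sum of the individual moments (von Bahr and Esseen, 1965). Together with Lemma A.1, this gives $\mathbb E|\sum_{t\in B}Y_t|\le Ck^{3/4}+o(1)$, uniformly in $B$. Summing over a partition into $\lceil T/k\rceil$ blocks,
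$$
\limsup_TT^{-1/2}\,\mathbb E|\boldsymbol x^\top\mathbf R^0\widetilde{\boldsymbol D}|\le Ck^{-1/4}.
$$
Let $k\to\infty$. The same argument handles $\boldsymbol x^\top\widetilde{\boldsymbol D}$, using the conditionally centered variables $Y_t=\sqrt T\,\Xi_{tt}x_t$. ∎

### A.3 Uniformity in the ridge

**Lemma A.3 (Equicontinuity).** *Under Assumption 1 and $H_0$, $\sup_{\lambda\in\mathcal L}|Z_T'(\lambda)|=O_p(1)$ for each compact interval $\mathcal L\subset(0,\infty)$.*

*Proof.* Let $\lambda$ range over a compact subset of $\{\operatorname{Re}\lambda>0\}$. Then $\|\mathbf R^0\|\le1$, $\|\mathbf Q_B\|\le1/|\lambda|$, $\operatorname{Re}\omega_B\ge1$ and $\|\boldsymbol h_B\|\le C$. So for $B=\{t\}$, identity (9), the moment bounds in (8), and $|R^0_{tt}-\omega_B^{-1}|\le|\Xi_{tt}|$ remain valid, uniformly in $\lambda$.

The dates are exchangeable and $\mathbb E_{\{t\}}\boldsymbol\varepsilon_t^\top\boldsymbol h_{\{t\}}=0$. Therefore
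$$
\mathbb E(\boldsymbol x^\top\mathbf R^0\boldsymbol x-\|\boldsymbol x\|^2\bar R^0)
=-\sum_tx_t\,\mathbb E\{(R^0_{tt}-\omega_{\{t\}}^{-1})\boldsymbol\varepsilon_t^\top\boldsymbol h_{\{t\}}\}=O(\sqrt T).
$$
By the Schur formula, $\boldsymbol x^\top\mathbf R^0\boldsymbol x-R^0_{tt}\rho_t^2$ does not involve date $t$. Also $\operatorname{tr}\mathbf R^0=T-N+\lambda\operatorname{tr}\mathbf Q_\emptyset$ changes by at most 2 when $\mathbf Q_\emptyset$ is replaced by $\mathbf Q_{\{t\}}$. Efron–Stein bounds both variances by $CT$. Thus
$$
\mathbb E\bigl|\boldsymbol x^\top\mathbf R^0\boldsymbol x-\|\boldsymbol x\|^2\bar R^0\bigr|\le C\sqrt T.\tag{11}
$$

Under the null, $\widehat{\boldsymbol\alpha}=\sqrt{d_T/T}\,\mathbf E\boldsymbol o$ for a unit vector $\boldsymbol o$ in the column space of $\mathbf X$. Let $\mathbf O$ be an orthonormal basis of that space with first column $\boldsymbol o$. Its entries are $O(T^{-1/2})$, and $\mathbf S=T^{-1}\mathbf E(\mathbf I-\mathbf O\mathbf O^\top)\mathbf E^\top$. A rank bound gives $|\bar R^0-\widehat b|\le2(p+1)/T$.

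By (11) and polarization, the analytic matrix function $\mathbf J=\mathbf O^\top\mathbf R^0\mathbf O-\widehat b\,\mathbf I$ satisfies $\mathbb E\|\mathbf J\|\le CT^{-1/2}$. Cauchy's formula on a contour around $\mathcal L$ then gives $\sup_{\mathcal L}(\|\mathbf J\|+\|\mathbf J'\|)=O_p(T^{-1/2})$.

Schur complementation in a basis extending $\mathbf O$ gives $1+W_T=[(\mathbf O^\top\mathbf R^0\mathbf O)^{-1}]_{11}$. Consequently,
$$
W_T-\widehat\xi=-\widehat b^{-1}\bigl[(\widehat b\,\mathbf I+\mathbf J)^{-1}\mathbf J\bigr]_{11}.
$$
Differentiate and apply Proposition 2.1(d). ∎

## Appendix B Proofs of the leave-one-out limits

### B.1 Factor adjustment

Fix $\lambda>0$. Let $\mathbf R=\mathbf I-\mathbf P=\lambda(\lambda\mathbf I+\mathbf A)^{-1}$, $\boldsymbol D=\boldsymbol D(\mathbf R)$ and $\boldsymbol e=T^{-1/2}\boldsymbol1$.

**Lemma B.1 (Adjusted resolvent).** *Under Assumptions 1–2, $\|\mathbf A\|=O_p(1)$ and*
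$$
\|\boldsymbol D\|=O_p(1),\qquad\|\mathbf R\boldsymbol e\|_\infty=o_p(1),\qquad\boldsymbol e^\top\mathbf R\boldsymbol D=o_p(1).
$$

*Proof.* Least squares gives $\widehat{\mathbf A}=\boldsymbol\alpha\boldsymbol1^\top+\mathbf E\mathbf M$, where $\mathbf M=\mathbf I-T^{-1}\mathbf F_c\mathbf V^{-1}\mathbf F^\top$ has bounded norm. Hence $\|\mathbf A\|=O_p(1)$. Dropping $\boldsymbol\alpha$ changes $\mathbf A$, and therefore $\mathbf R$, by $o_p(1)$ in Frobenius norm. The displayed claims are stable under such a change, so take $\boldsymbol\alpha=\boldsymbol0$.

Put $\mathbf X_0=T^{-1/2}\mathbf X$. Then $\mathbf M=\mathbf I-\mathbf X_0\mathbf C_0\mathbf X_0^\top$ with $\mathbf C_0$ bounded. Hence
$$
\mathbf A-\mathbf A^0=(\mathbf X_0,\mathbf A^0\mathbf X_0)\,\mathbf C_1\,(\mathbf X_0,\mathbf A^0\mathbf X_0)^\top,\qquad\|\mathbf C_1\|=O_p(1).
$$
The resolvent identity, applied twice, gives
$$
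\mathbf R-\mathbf R^0=-\lambda^{-1}\mathbf R^0(\mathbf A-\mathbf A^0)\mathbf R^0+\lambda^{-2}\mathbf R^0(\mathbf A-\mathbf A^0)\mathbf R(\mathbf A-\mathbf A^0)\mathbf R^0 .
$$
Since $\mathbf R^0\mathbf A^0=\lambda(\mathbf I-\mathbf R^0)$, it follows that
$$
\mathbf R-\mathbf R^0=\mathbf U\mathbf C_2\mathbf U^\top,\qquad\mathbf U=(\mathbf X_0,\mathbf R^0\mathbf X_0),\qquad\|\mathbf C_2\|=O_p(1).
$$

Each of the $2(p+1)$ columns $\boldsymbol w$ of $\mathbf U$ has $\|\boldsymbol w\|\le C$. By Lemma A.2, $\|\boldsymbol w\|_\infty=o_p(1)$ and $\boldsymbol w^\top\boldsymbol D^0=o_p(1)$. The diagonal of $\mathbf U\mathbf C_2\mathbf U^\top$ thus has Euclidean norm $o_p(1)$, so $\|\boldsymbol D-\boldsymbol D^0\|=o_p(1)$. Finally, $\boldsymbol e$ is a column of $\mathbf X_0$, so $\mathbf R\boldsymbol e$ is a combination of the columns of $\mathbf U$ with $O_p(1)$ coefficients. The three claims follow. ∎

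### B.2 The score and the selected statistic

*Proof of Theorem 3.1.* Let $\lambda=a\mu_1$ and $\beta=\boldsymbol e^\top\mathbf R\boldsymbol e$. Since $T^{-1}\widehat{\mathbf A}\widehat{\mathbf A}^\top=\mathbf S+\widehat{\boldsymbol\alpha}\widehat{\boldsymbol\alpha}^\top$ and $T^{-1}\widehat{\mathbf A}\boldsymbol1=\widehat{\boldsymbol\alpha}$,
$$
1-\beta=\widehat{\boldsymbol\alpha}^\top(\mathbf S+\widehat{\boldsymbol\alpha}\widehat{\boldsymbol\alpha}^\top+\lambda\mathbf I)^{-1}\widehat{\boldsymbol\alpha},
\qquad\text{so}\qquad\beta^{-1}=1+d_TW_T .
$$
Rank-one interlacing gives $|\bar R-\widehat b|\le1/T$. The numbers $\beta$, $\bar R$ and $R_{tt}$ are all at least $\lambda/(\lambda+\|\mathbf A\|)$. The definition of $\widetilde H$ can be rewritten as
$$
\frac{\widetilde H}T=\frac1\beta\Bigl\{1-\frac1T\sum_t\frac{(\mathbf R\boldsymbol1)_t}{R_{tt}}\Bigr\}.\tag{12}
$$
Substituting $R_{tt}^{-1}=\bar R^{-1}-\bar R^{-2}D_t+\bar R^{-2}D_t^2/R_{tt}$ gives
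$$
\frac{\widetilde H}T=\frac1\beta-\frac1{\bar R}
+\frac1{\beta\bar R^2\sqrt T}\Bigl\{\boldsymbol e^\top\mathbf R\boldsymbol D-\sum_t\frac{(\mathbf R\boldsymbol e)_tD_t^2}{R_{tt}}\Bigr\}.
$$
The expression in braces is $o_p(1)$ by Lemma B.1. Hence $\widetilde H/T=d_TW_T-\widehat\xi+o_p(T^{-1/2})$, and
$$
\frac{\widehat\Pi(\lambda)}{d_T\sqrt T}=Z_T(\lambda)+\kappa_T\frac{\widehat\xi(\lambda)}{\widehat\Delta(\lambda)^{1/2}}+o_p(1).
$$
Since $\kappa_T\le\sqrt T$, Proposition 2.1(c) allows the last ratio to be replaced by $g(\lambda)$.

It remains to insert $\widehat s$. We have $\|\mathbf R'\|\le1/\lambda$, and $T^{-1}\sum_t|(\mathbf C\boldsymbol1)_t|\le\|\mathbf C\|$ for any matrix $\mathbf C$. By (12) and Proposition 2.1(d), $\widehat\Pi/T$ has an $O_p(1)$ Lipschitz constant near $\lambda$. As $a\widehat s-\lambda=o_p(T^{-1/2})$, Proposition 2.1(b) completes the proof. ∎

*Proof of Theorem 3.2.* Ties have probability zero in the limit because $\boldsymbol\Gamma$ is nonsingular. For finite $\kappa$, apply the continuous mapping theorem to (3) and Proposition 2.1(b). For $\kappa=\infty$, indices outside $\mathcal J$ are selected with vanishing probability, and the drift is constant on $\mathcal J$. The same argument then applies. Rejection probabilities converge because no $G_j$ has an atom.

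For finite $\kappa<\tilde\kappa$, add the two inequalities expressing optimality of $j_\kappa$ and $j_{\tilde\kappa}$. This gives $g(\lambda_{j_\kappa})\le g(\lambda_{j_{\tilde\kappa}})$, and then $G_{j_\kappa}\ge G_{j_{\tilde\kappa}}$. Also $G_{j_\kappa}\ge G_j$ for every $j\in\mathcal J$. This proves monotonicity on $[0,\infty]$, and (i) is immediate.

Fix $j\in\mathcal J$ and $i\ne j$. The rejection event contains $\{G_j>z_{1-\eta}\}$, which has null probability $\eta$. For finite $\kappa$, it also contains
$$
\{G_j\le z_{1-\eta},\ G_i>z_{1-\eta}+\kappa g(\lambda_j)\},
$$
which has positive probability. This proves (ii). Part (iii) follows from $G_{j_\infty}=\max_{j\in\mathcal J}G_j$ and nonsingularity. ∎

*Proof of Corollary 3.3.* If $d>1$, then $\kappa=\infty$, and the first assertions follow from Theorem 3.2. For the last, write $h_\lambda=\|v_\lambda\|^2$. By (2),
$$
g(\lambda)^2=\frac{(1-b_\lambda)^2(1-h_\lambda)}{2h_\lambda},\qquad
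\delta_\Omega(\lambda)=\frac{m_\Omega(y_\lambda)}{d}\sqrt{\frac{1-h_\lambda}{2h_\lambda}}.\tag{13}
$$
Let $H$ put mass $1/M$ at $M$ and the remaining mass at a small $\tau_0$. Let $\boldsymbol\Omega$ project onto the eigenspace of $\tau_0$, so that $m_\Omega(y)\propto(y+\tau_0)^{-1}$. Assumption 2 holds by Chebyshev's inequality.

As $\tau_0\downarrow0$, we have $\mu_1\to1$, and the effective ridges tend to the increasing solutions $y_j$ of $a_j/y_j+c/(y_j+M)=1$. Moreover,
$$
h_{\lambda_j}\to\frac{cM}{(y_j+M)^2},\qquad g(\lambda_j)^2\to\frac c{2M}\Bigl\{1-\frac{cM}{(y_j+M)^2}\Bigr\}.
$$
Thus $\mathcal J=\{J\}$ for small $\tau_0$. Letting $\tau_0\downarrow0$ and then $M\to\infty$ in (13) gives $\delta_\Omega(\lambda_J)/\delta_\Omega(\lambda_1)\to a_1/a_J$. ∎

## Appendix C Ridge-path geometry and size proofs

### C.1 Two descriptions of the correlation

Put $\psi(\lambda)=\{(\lambda\xi_\lambda)'\}^{-1/2}$ and $r_\lambda=\operatorname{artanh}\|v_\lambda\|$. Let $\theta_{\lambda\mu}$ be the angle between $v_\lambda$ and $v_\mu$.

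**Lemma C.1 (Correlation identities).** *We have $\sigma^2=-\psi''/(3\psi)$ and*
$$
\Gamma(\lambda,\mu)^{-1}=\cosh(r_\lambda-r_\mu)+\cosh r_\lambda\cosh r_\mu\,(\sec\theta_{\lambda\mu}-1).\tag{14}
$$
*Also $\arccos\Gamma(\lambda,\mu)\le L(\lambda,\mu)$ for $\lambda<\mu$.*

*Proof.* The first form in (2) gives
$$
\Gamma(\lambda,\mu)=\frac{\psi(\lambda)\psi(\mu)}{\mu-\lambda}\int_\lambda^\mu\psi^{-2}.
$$
Expand about the midpoint, with $\epsilon=\mu-\lambda$. Up to $O(\epsilon^4)$, the product $\psi(\lambda)\psi(\mu)$ and the average of $\psi^{-2}$ are
$$
\psi^2+\frac{\epsilon^2}4(\psi\psi''-\psi'^2),\qquad
\psi^{-2}+\frac{\epsilon^2}{24}\Bigl(\frac{6\psi'^2}{\psi^4}-\frac{2\psi''}{\psi^3}\Bigr).
$$
Their product is $1+\epsilon^2\psi''/(6\psi)+O(\epsilon^4)$, which identifies $\sigma$.

The second form in (2) gives $\Gamma^{-1}=\cosh r_\lambda\cosh r_\mu\sec\theta_{\lambda\mu}-\sinh r_\lambda\sinh r_\mu$, which is (14). The last claim follows from the triangle inequality for angles along increasingly fine partitions. ∎

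Thus $6\sigma^2$ is the Schwarzian derivative of $\lambda\xi_\lambda$. Bounding a Schwarzian through the associated second-order equation is a classical device (Nehari, 1949).

### C.2 The maximal length

*Proof of Theorem 3.4.* Since $\Gamma\le1$, the expansion in Lemma C.1 shows that $\psi$ is concave. It is positive on all of $(0,\infty)$, so $w=\psi'/\psi$ satisfies
$$
0\le w\le1/\lambda,\qquad3\sigma^2=-w'-w^2 .
$$
Let $\lambda_\pm=a_\pm\mu_1$, $k^2=\lambda_+(\lambda_+-\lambda_-)$ and $\varphi(\lambda)=\{k^2-(\lambda_+-\lambda)^2\}^{1/2}$. Direct calculation gives
$$
\varphi'(\lambda_+)=0,\qquad\varphi'(\lambda_-)=\varphi(\lambda_-)/\lambda_-,\qquad\varphi\varphi''=-k^2\varphi^{-2}.
$$
Integrating by parts over $[\lambda_-,\lambda_+]$,
$$
\begin{aligned}
3\int\sigma^2\varphi^2&=-\bigl[w\varphi^2\bigr]_{\lambda_-}^{\lambda_+}+\int(2w\varphi\varphi'-w^2\varphi^2)\\
&\le\frac{\varphi(\lambda_-)^2}{\lambda_-}+\int\varphi'^2=-\int\varphi\varphi''=k^2\int\varphi^{-2}.
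\end{aligned}
$$
By Cauchy–Schwarz, $L^2\le\int\sigma^2\varphi^2\int\varphi^{-2}$. Therefore
$$
\sqrt3\,L\le k\int\varphi^{-2}=\operatorname{artanh}\sqrt{1-\lambda_-/\lambda_+}=\operatorname{arcosh}(e^{\ell/2})\le\frac\ell2+\log2 .
$$

For the lower bound, let $H_\epsilon$ have density $\epsilon\tau^{-2}$ on $[\sqrt\epsilon,\sqrt\epsilon\,e^{1/\epsilon}]$, with its remaining mass at $\epsilon$. The continuous part has mass at most $\sqrt\epsilon$ and contributes exactly one to $\mu_1$. As $\epsilon\downarrow0$, we therefore have $\mu_1\to1$. For $\lambda=a\mu_1$, the integral in (1) is at most $\sqrt\epsilon+\epsilon/\lambda$, so $y_\lambda\to a$ and $r_\lambda\to0$. For $\mu=\tilde a\mu_1$, dominated convergence gives
$$
\frac{\langle v_\lambda,v_\mu\rangle}{c\,\epsilon}\to\int_0^\infty\frac{d\tau}{(a+\tau)(\tilde a+\tau)}=\frac{\log(\tilde a/a)}{\tilde a-a}.
$$
By (14),
$$
\Gamma(a\mu_1,\tilde a\mu_1)\to\varrho\{\log(\tilde a/a)\},\qquad\varrho(s)=\frac{s/2}{\sinh(s/2)}=1-\frac{s^2}{24}+O(s^4).\tag{15}
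$$
Lemma C.1 on a geometric partition gives $\liminf_{\epsilon\downarrow0}L\ge m\arccos\varrho(\ell/m)$ for every $m$. The right side tends to $\ell/\sqrt{12}$. ∎

### C.3 From length to size

We use Slepian's (1962) inequality: for centered Gaussian vectors with unit variances, decreasing the correlations increases $\mathbb P(\max_jG_j>z)$. The first bound below is the classical length bound (Hotelling, 1939; Davies, 1977; Efron, 1997).

**Lemma C.2 (Gaussian maxima).** *Suppose that a finite grid lies in an interval whose path length is at most $L>0$. For $z>0$,*
$$
\mathbb P_0(\max_jG_j>z)\le1-\Phi(z)+\frac L{2\pi}e^{-z^2/2},\qquad
\mathbb P_0(\max_jG_j\le z)\ge\Bigl\{\Phi(z)-\frac{e^{-z^2/2}}{2\pi}\Bigr\}^{\lceil L\rceil}.
$$

*Proof.* Let $\cos\vartheta_j$ be the correlation of $G_j$ and $G_{j+1}$. Differentiating the bivariate normal distribution function in its correlation gives
$$
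\mathbb P_0(G_j\le z<G_{j+1})=\frac1{2\pi}\int_0^{\vartheta_j}e^{-z^2/(1+\cos\vartheta)}d\vartheta\le\frac{\vartheta_j}{2\pi}e^{-z^2/2}.
$$
If the maximum exceeds $z$, then either $G_1>z$ or one of these events occurs. Since $\sum_j\vartheta_j\le L$, the first bound follows.

For the second, split the interval into $\lceil L\rceil$ pieces of length at most one. All correlations are positive, so making the pieces independent can only reduce $\mathbb P_0(\max_jG_j\le z)$. Apply the first bound to each piece. ∎

*Proof of Theorem 3.5.* Fix a model and $\epsilon\in(0,z)$. By Lemma A.3 and $\widehat s\xrightarrow p\mu_1$, there is a finite grid in $[a_-,a_+]$ such that
$$
\limsup_T\mathbb P_0\Bigl\{\sup_{a\in[a_-,a_+]}Z_T(a\widehat s)>\max_jZ_T(\lambda_j)+\epsilon\Bigr\}\le\epsilon .
$$
Apply Proposition 2.1(b), Theorem 3.4 and Lemma C.2 at $z-\epsilon$, and let $\epsilon\downarrow0$. This proves (5), and also
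$$
\mathsf S(z)\le1-\{\Phi(z)-e^{-z^2/2}/(2\pi)\}^{\lceil\Lambda(\ell)\rceil}.
$$
In the regime of (6), $1-\Phi(z)=o(e^{-z^2/2})$ and $\Lambda(\ell)\sim\ell/\sqrt{12}$. The right side therefore tends to $1-e^{-x}$.

For the lower bound, take the eigenvalues of $\boldsymbol\Sigma$ at the quantiles of $H_\epsilon$, so that $W_1(H_N,H_\epsilon)=O(1/N)$. Take the single factor $f_t=(-1)^t$, so that $\kappa=0$. Let $U_\varrho$ be the continuous centered stationary Gaussian process with covariance $\varrho$. Apply Theorem 3.2 and (15) on a fixed grid, and then refine the grid. This gives
$$
\mathsf S(z)\ge\mathbb P\Bigl\{\max_{0\le s\le\ell}U_\varrho(s)>z\Bigr\},
$$
using LOO rules only.

We now use the following result (Leadbetter et al., 1983, Chapter 8). Suppose that a stationary Gaussian correlation is $1-\nu s^2/2+o(s^2)$ at zero and $o(1/\log s)$ at infinity. If $\ell,z\to\infty$ with $\ell\sqrt\nu\,e^{-z^2/2}/(2\pi)\to x$, then the probability that the maximum on $[0,\ell]$ is at most $z$ tends to $e^{-x}$. For $\varrho$ we have $\nu=1/12$, which proves (6). ∎

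*Proof of Theorem 3.6.* The function $r_\lambda$ decreases continuously from a limit $r_0$ to zero. Let $y_0=\lim_{\lambda\downarrow0}y_\lambda$. If $y_0=0$, then (1) forces $c\le1$, and $\tanh^2r_0=c$. If $y_0>0$, then $b_\lambda\to0$, so $q(\tau)=\tau/(y_0+\tau)$ satisfies $c\int q\,dH=1$. In that case $c>1$, and
$$
1/c\le\tanh^2r_0=c\int q^2dH<1 .
$$
Hence $r_0\ge r^*(c)$, with equality for a point mass, and $r_0=\infty$ exactly when $c=1$.

By (14), $\Gamma(\lambda,\mu)\le\operatorname{sech}(r_\lambda-r_\mu)$, again with equality for a point mass. Slepian's inequality proves (7) and its equality case.

Suppose that $c=1$. The variables $U(2),U(4),\dots$ have correlations below $1/2$. Comparison with an equicorrelated sequence shows that their maximum diverges, so $\pi_{1,H}(z)=1$ for every $z$. By (1), (13) and Cauchy–Schwarz, $g\le\sqrt{c/2}$. Thus $G_{j_\kappa}\ge\max_jG_j-\kappa\sqrt{c/2}$, which proves the assertion about $\eta_\kappa$.

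Suppose that $c\ne1$ and $H$ is supported in $[\tau_-,\tau_+]$. Expanding (14) gives $\sigma^2=(r_\lambda')^2+\dot\theta^2\cosh^2r_\lambda$, where $\dot\theta$ is the speed of $v_\lambda/\|v_\lambda\|$. Since $v_\lambda'=-y_\lambda'v_\lambda/(y_\lambda+\tau)$, the ratio $\dot\theta/y_\lambda'$ is the standard deviation of $(y_\lambda+\tau)^{-1}$ under the law proportional to $v_\lambda^2\,dH$. It is therefore at most $\{(y_\lambda+\tau_-)^{-1}-(y_\lambda+\tau_+)^{-1}\}/2$. Integrating,
$$
L(0,\infty)\le r_0+\tfrac12\cosh r_0\,\log(\tau_+/\tau_-)<\infty .
$$
The second bound of Lemma C.2 now gives $\pi_{c,H}(z)<1$. ∎
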